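# Near-optimal predefined-time approximation of whole Pareto fronts for convex resource allocation on bounded-degree networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Predefined-time algorithms for multiobjective resource allocation deliver one Pareto optimum, for one preference and one demand. We ask how early the deadline can be set if every agent must learn the whole Pareto front. There are $N$ agents sharing $q$ resources, with box constraints and $K$ bounded convex Lipschitz objectives. The network has diameter $D$, and its links carry $B$ bits per round. The numbers $K,q$ are fixed, and local computation is not charged. We show that two randomized sweeps of the network give every agent the fronts for all demands, to accuracy $\varepsilon$ in average cost, in $\tilde O(D+H/B)$ rounds, where

$$H=\varepsilon^{-q/2}\min\{N,\varepsilon^{-2(K-1)/(K+3)}\}^{(1-q/4)_+}.$$

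On every network of bounded minimum degree, $\Omega(D+H/B)$ rounds are necessary for small $\varepsilon$, even with smooth and strongly convex costs. Thus the exponent of $1/\varepsilon$ never exceeds $\max\{2,q/2\}$, however many objectives there are. For one resource, a fixed demand and $K\geqslant3$, we prove the same bounds with $K$ replaced by $K-1$. The optimal exponent for large networks is then $2(K-1)/(K+2)$, whereas polyhedral approximation gives $(K-1)/2$.

**Keywords** distributed optimization, Pareto front, predefined-time algorithms, resource allocation, communication complexity

## 1 Introduction

Resource allocation in a network often involves conflicting objectives, such as the cost, emissions and technical performance of a group of microgrids. Li and Ding [1] selected a compromise in a distributed way through the weighted $L_p$ preference index. Zhang et al. [2], whose paper is our starting point, combined this index with the time-based generators of [3]. For smooth and strongly convex costs, they reach a neighborhood of the selected optimum at a preset time, and they leave nonsmooth costs and box constraints for future work. Gong et al. [4] added local constraints and event-triggered communication.

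Two questions remain. First, these algorithms find one point of the front, so a new preference or demand requires a new run, and errors in the preference weights pass into the final problem. Can the agents learn the whole front by the deadline and choose afterwards? Second, the deadline in [2–4] is arbitrary because the agents may exchange real numbers arbitrarily fast. How early can it be when links have finite capacity, as in the communication model of [5]?

General methods describe a convex front with $K$ objectives by a polyhedron. In the worst case this takes of order $\varepsilon^{-(K-1)/2}$ pieces; see [6, 7] for algorithms attaining that rate. Including all demands for $q$ resources raises the exponent to $(K+q-1)/2$. For arbitrary convex sets, no other encoding is shorter [8, 9]. Sums of segments, called zonoids, do have shorter descriptions [10–12]. In particular, Li, Lin and Woodruff [13] found the optimal exponent $2K/(K+3)$ for sketching averages of hinge functions in $K$ variables. Through formula (8) below, this corresponds to one resource, all demands and unboundedly many agents. Agents with several resources do not in general generate zonoids, and for a fixed demand that exponent turns out not to be optimal.

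Our contributions concern bounded convex Lipschitz costs on boxes, with $K,q$ fixed and free local computation.

(1) We compute the fronts for all demands in two randomized sweeps (Theorem 1), or deterministically with further logarithmic factors (Corollary 1). Compared with [2, 4], no smoothness or strong convexity is needed, and the preference is chosen after the run. For finite-precision capacities and demands, any chosen point can then be implemented to accuracy $\varepsilon$ with exact balance (Proposition 1).

(2) For one resource, a fixed demand and $K\geqslant3$, we reduce the exponent to $2(K-1)/(K+2)$ (Theorem 2). With three objectives this is $4/5$, while [6, 7] and [13] both give $1$.

(3) We prove lower bounds that match both results, up to logarithmic factors, on every network of bounded minimum degree with $N\geqslant3$ (Theorem 3). They reveal a transition at four resources. For $q\leqslant3$, the required information grows like $N^{1-q/4}$ and then saturates. For $q\geqslant4$, a whole network is no harder to describe than one agent, up to logarithmic factors.

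Section 2 gives the model and the tools. Section 3 contains the algorithms and their analysis. Section 4 works out the exponents for microgrids, and Section 5 concludes.

**Notations.** $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, $\mathbf 1$ is the all-ones vector, and $a_+=\max\{a,0\}$. Vector inequalities are componentwise, and $\mu\xi=\int\xi\,d\mu$. The integers $K\geqslant2$ and $q\geqslant1$ are fixed, with $\kappa=K-1$ and $s=\kappa+q$. Positive constants $c,c_1,\dots$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $K,q$. The value of $c$ may change between occurrences. The accuracy $\varepsilon$ and failure probability $\gamma$ lie in $(0,1/3]$, and $\tilde O$ hides a fixed power of $\log(N/(\varepsilon\gamma))$.

## 2 Preliminaries and problem formulation

### 2.1 Graph and communication model

The agents are the $N$ vertices of a graph $\mathcal G$ with diameter $D$ and minimum degree $\nu$. They know $\mathcal G$ and share a random seed. In each synchronous round, each link carries a string of $B\geqslant1$ bits in each direction.

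In a *sweep of length $b$*, every agent contributes a list of integers, and all agents learn the componentwise sums, which occupy $b$ bits. Sending the low-order bits first, up and then down a breadth-first tree, takes $O(D+b/B)$ rounds [14]. An agent can publish data in a sweep if the others contribute zeros in its positions.

**Definition 1.** An algorithm solves a task in *predefined time* $T$ if $T$ does not depend on the agents' data and, for every admissible input, all agents hold a correct output after $T$ rounds with probability at least $1-\gamma$.

### 2.2 Sampling and convex interpolation

**Lemma 1.** Let $\Xi$ be a family of measurable functions with values in $[-b,b]$. Suppose that $m$ of its members form a $\rho$-net of $\Xi$ in the uniform norm. Let $\hat\mu$ be the empirical measure of $n\geqslant t>0$ independent samples from a probability measure $\mu$. With probability at least $1-3me^{-t}$,

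$$|\hat\mu\xi-\mu\xi|\leqslant\sqrt{2t\,\hat\mu(\xi^2)/n}+6bt/n+4\rho\quad\text{for all }\xi\in\Xi. \tag{1}$$

*Proof.* For one function and $\rho=0$, this follows from the empirical Bernstein inequality [15, Theorem 1], which has the empirical variance in place of $\hat\mu(\xi^2)$. Take a union bound over the net. Passing to a nearest net member changes each of $\mu\xi$, $\hat\mu\xi$ and $\hat\mu(\xi^2)^{1/2}$ by at most $\rho$. ∎

A *stencil* $\pi$ for $z\in\mathbb R^r$ is a representation $z=\sum_{j=0}^r\theta_jz_j$ as a convex combination. Its *Jensen gap* for a function $\varphi$ is

$$J_\pi\varphi=\sum_j\theta_j\varphi(z_j)-\varphi(z).$$

This is linear in $\varphi$ and nonnegative for convex $\varphi$. The next lemma is a form of the classical construction of Dudley [8] and Bronshtein and Ivanov [16].

**Lemma 2.** Let $\varphi$ be convex and Lipschitz on a polytope $Z\subset\mathbb R^r$, and let $0<\eta\leqslant1$. There is a set $V\subset Z$ such that every $z\in Z$ has a stencil with points in $V$ and $J_\pi\varphi\leqslant\eta^2$. Moreover, $|V|\eta^r$ is bounded in terms of $r$, the Lipschitz constant, and the diameter and number of faces of $Z$.

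*Proof.* Partition $\mathbb R^r$ into cubes of diameter $\eta$. For each face $Q$, including $Z$, consider the pairs $(z,g)$ in which $z$ is relatively interior to $Q$ and $g$ is a subgradient of $\varphi|_Q$ at $z$ parallel to $Q$. For each cube containing some $z+g$, select one such pair and put $z$ in $V$. Since $\|g\|$ is at most the Lipschitz constant, $|V|$ is as claimed.

Given $u\in\mathbb R^r$, let $z$ maximize $u\cdot z-\varphi(z)$, and let $Q$ contain $z$ in its relative interior. The projection $g$ of $u$ onto the directions of $Q$ is a subgradient of the above kind. For the pair $(z',g')$ selected from the same face and cube,

$$u\cdot(z-z')-\varphi(z)+\varphi(z')\leqslant(g-g')\cdot(z-z')\leqslant\tfrac14\|z+g-z'-g'\|^2\leqslant\eta^2.$$

Thus the convex conjugates satisfy $\varphi^*\leqslant(\varphi|_V)^*+\eta^2$. Conjugating again shows that the lower convex envelope of $\varphi|_V$ is at most $\varphi+\eta^2$ on $Z$. The linear program defining this envelope at a point has an optimal solution with at most $r+1$ nonzero weights. ∎

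### 2.3 Problem formulation

Agent $i$ privately knows a set $X_i\subset\mathbb R^q$ and costs $C_i=(C_i^1,\dots,C_i^K)$. For an average demand $d\in\mathcal D=N^{-1}\sum_iX_i$, the problem is

$$\min_{x_i\in X_i}\ C(x)=\frac1N\sum_iC_i(x_i)\quad\text{subject to}\quad\bar x=\frac1N\sum_ix_i=d. \tag{2}$$

As in [4], Pareto optimality refers to the $K$ network objectives. Such an optimum is also Pareto optimal for the $NK$ local objectives listed in [2].

**Assumption 1.** Each $X_i\subset[-1,1]^q$ is a nonempty closed box. Each $C_i^k:X_i\to[-1,1]$ is convex and $1$-Lipschitz for $\|\cdot\|_1$.

**Assumption 2.** All links are bidirectional, and $\mathcal G$ is connected.

Let $P(d)$ be the set of $z\in\mathbb R^K$ such that $C(x)\leqslant z$ for some feasible $x$. Its minimal points form the Pareto front.

**Definition 2.** A set $\hat P(d)$ is an *$\varepsilon$-front* if $P(d)+\varepsilon\mathbf1\subset\hat P(d)\subset P(d)$.

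In the *all-demand task*, each agent must output a rule giving an $\varepsilon$-front for every $d\in\mathcal D$. In the *fixed-demand task*, one $d\in\mathcal D$ is given to all agents, and only its $\varepsilon$-front is required.

Let $W$ be the probability simplex in $\mathbb R^K$, parametrized by its first $\kappa$ coordinates, and let $Y=W\times[-1,1]^q\subset\mathbb R^s$. For $y=(w,\lambda)\in Y$, put

$$f_i(y)=\max_{x\in X_i}[\lambda\cdot x-w\cdot C_i(x)],\qquad F=\frac1N\sum_if_i,\qquad h_d(w)=\min_{z\in P(d)}w\cdot z.$$

**Lemma 3.** Under Assumption 1, $P(d)=\{z:w\cdot z\geqslant h_d(w)\ \forall w\in W\}$, and

$$h_d(w)=\max_{\lambda\in[-1,1]^q}[\lambda\cdot d-F(w,\lambda)],\qquad F(w,\lambda)=\max_{d\in\mathcal D}[\lambda\cdot d-h_d(w)]. \tag{3}$$

*Proof.* The set $P(d)$ is closed, convex and upward closed, so the first claim follows by separation.

Any $x\in\prod_iX_i$ can be *repaired*, that is, made feasible, by moving all agents in the same direction in each coordinate. This raises each network objective by at most $\|\bar x-d\|_1$. Hence $h_d(w)$ is the minimum of $w\cdot C(x)+\|\bar x-d\|_1$ over $\prod_iX_i$. The minimax theorem gives the first identity in (3). The second follows from the definitions. ∎

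Consequently, if $|\hat h-h_d|\leqslant\varepsilon/2$ on $W$, then

$$\hat P(d)=\{z:w\cdot z\geqslant\hat h(w)+\varepsilon/2\ \ \forall w\in W\} \tag{4}$$

is an $\varepsilon$-front. A uniform approximation of $F$ provides such an $\hat h$ for all $d$. Conversely, an $\varepsilon$-front determines $h_d$ within $\varepsilon$.

## 3 Main results

The bounds are expressed through

$$H_K(N,\varepsilon)=\varepsilon^{-q/2}\min\{N,\varepsilon^{-2(K-1)/(K+3)}\}^{(1-q/4)_+}.$$

We prove error bounds of the form $c\varepsilon$. Running the algorithms with a smaller constant multiple of $\varepsilon$ then gives the stated accuracy.

### 3.1 Description of the algorithms

**Algorithm 1 (all demands).** We combine multilevel sampling, an idea due to Heinrich [17], with interpolation on a set chosen from the samples. A table of resolution $\eta$ has about $\eta^{-q}$ entries, and the correction it provides has variance $O(\eta^4)$. The balance of these powers makes $q=4$ critical.

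Let $L=\lceil\log_4(1/\varepsilon)\rceil$ and $t=c_1\log(1/(\varepsilon\gamma))$, with $c_1$ large. Put $\delta=\varepsilon^{2/(K+3)}$ if $q\leqslant3$ and $N\geqslant\varepsilon^{-2\kappa/(K+3)}$, and $\delta=1$ otherwise. For $0\leqslant\ell\leqslant L$, let $\eta_\ell=2^{-\ell}$, $\delta_\ell=\min\{\eta_\ell,\delta\}$, and

$$\beta_\ell=\begin{cases}\eta_\ell\delta_\ell,&q=1,\\ \eta_\ell^2,&q\geqslant2,\end{cases}\qquad n_\ell=\left\lceil\frac{16t(L+1)^3\beta_\ell\delta_\ell^2}{\varepsilon^2}\right\rceil. \tag{5}$$

Note that $\beta_\ell\geqslant\delta_\ell^2\geqslant\varepsilon/4$, so $n_\ell\geqslant t$.

*Local step.* Agent $i$ applies Lemma 2 to $\sum_kC_i^k$ on $X_i$ with parameter $\eta_\ell$, obtaining $V_i^\ell$. If $q=1$, it adds a grid of $O(1/\eta_\ell)$ points with gaps at most $\eta_\ell$, including the endpoints of $X_i$. Its level-$\ell$ table lists the vectors $(x,C_i(x))$ for $x\in V_i^\ell$, rounded to multiples of $\varepsilon$. Let $f_i^\ell(w,\lambda)$ be the maximum of $\lambda\cdot x-w\cdot z$ over the entries $(x,z)$. Put $f_i^{-1}=0$ and $g_i^\ell=f_i^\ell-f_i^{\ell-1}$.

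*First sweep.* Let $I_\ell$ be a list of $n_\ell$ independent uniformly chosen agents. If $n_\ell\geqslant N$, list each agent once instead. The agents in $I_\ell$ publish their level-$\ell$ tables. Writing $E_\ell$ for the average over $i\in I_\ell$, everyone forms

$$\tilde F=\sum_\ell E_\ell g_i^\ell,\qquad\Phi(y)=\|y\|^2+\frac1{L+1}\sum_\ell E_\ell\big[f_i^\ell(y)+f_i^{\ell-1}(y)\big]. \tag{6}$$

The function $\Phi$ is convex and $c$-Lipschitz. By a common rule, all agents apply Lemma 2 to $\Phi$ on $Y$ with parameter $\delta$. They obtain the same set $V$, with $|V|\lesssim\delta^{-s}$.

*Second sweep.* The agents compute $F^L=N^{-1}\sum_if_i^L$ on $V$ to accuracy $\varepsilon$. Call the result $F^\sharp$.

*Output.* For $y\in Y$, take a stencil $y=\sum_j\theta_jy_j$ in $V$ with $J_\pi\Phi\leqslant\delta^2$, and set

$$\hat F(y)=\sum_j\theta_jF^\sharp(y_j)-J_\pi\tilde F. \tag{7}$$

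The fronts are given by (4), with $\hat h(w)=\sup_{\lambda\in[-1,1]^q}[\lambda\cdot d-\hat F(w,\lambda)]$.

**Algorithm 2 (fixed demand, $q=1$, $K\geqslant3$).** Extend each cost continuously to $[-1,1]$, with slope $-1$ to the left of $X_i$ and $+1$ to the right. This preserves convexity and does not change $f_i$ on $Y$. Let $v_i(u)\in[-1,1]^K$ be the vector of right derivatives. Since $w\cdot v_i(u)$ is nondecreasing in $u$,

$$f_i(w,\lambda)=-\lambda-w\cdot C_i(-1)+\int_{-1}^1(\lambda-w\cdot v_i(u))_+\,du. \tag{8}$$

Let $\mu$ be the law of $v_i(u)$, rounded toward zero to multiples of $\varepsilon$, for independent uniform $i$ and $u$. Put $A_v(y)=\lambda-w\cdot v$, $G(y)=\mu(A_v(y)_+)$, $C^0=N^{-1}\sum_iC_i(-1)$ and $\tau=(d+1)/2$. By (3),

$$\Big|h_d(w)-w\cdot C^0-2\max_{|\lambda|\leqslant1}[\lambda\tau-G(w,\lambda)]\Big|\leqslant2\varepsilon. \tag{9}$$

This is the variational formula for conditional value-at-risk [18]. The maximum is attained at a $\tau$-quantile of $w\cdot v$, so $G$ is needed only near such quantiles.

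To handle ties, call $\alpha=(y,\vartheta)\in Y\times[0,1]$ a *marked point*. Let $\chi_\alpha(v)$ equal $1$, $\vartheta$ or $0$ according as $A_v(y)$ is positive, zero or negative. For another marked point $\alpha'=(y',\vartheta')$, define

$$r_{\alpha,\alpha'}(v)=(\chi_\alpha(v)-\chi_{\alpha'}(v))A_v(y)=A_v(y)_+-\chi_{\alpha'}(v)A_v(y).$$

This vanishes if $A_v(y)A_v(y')>0$. In all cases,

$$0\leqslant r_{\alpha,\alpha'}(v)\leqslant|A_v(y)-A_v(y')|\lesssim\|y-y'\|. \tag{10}$$

For this algorithm, let $\delta$ be the largest power of $1/4$ not exceeding $\varepsilon^{2/(K+2)}$, and let $n=\lceil16t\delta^{-\kappa}\rceil$.

*First sweep.* The agents compute $C^0$ to accuracy $\varepsilon$, and randomly chosen agents publish $n$ independent samples from $\mu$. With $\hat\mu$ the empirical measure, let

$$\mathcal T=\{\alpha:|\hat\mu\chi_\alpha-\tau|\leqslant\delta\}.$$

Everyone constructs the same set $\mathcal S\subset\mathcal T$ from Lemma 4 below.

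*Second sweep.* For each $\alpha'\in\mathcal S$, the agents compute $\mu\chi_{\alpha'}$ and $\mu(v\chi_{\alpha'})$ to accuracy $\varepsilon$. These are averages of locally known quantities.

*Output.* For $\alpha\in\mathcal T$, let $\alpha'$ be its partner from Lemma 4. Using the computed averages, set

$$\hat G(\alpha)=\mu(\chi_{\alpha'}A_v(y))+\hat\mu r_{\alpha,\alpha'},\qquad\hat h(w)=w\cdot C^0+2\sup_{\alpha=(w,\lambda,\vartheta)\in\mathcal T}[\lambda\tau-\hat G(\alpha)],$$

and apply (4).

### 3.2 Convergence analysis

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 solves the all-demand task with two sweeps, in predefined time

$$O\Big(D+\frac{H_K(N,\varepsilon)}B\log^6\frac N{\varepsilon\gamma}\Big).$$

*Proof.* We first bound the local corrections. The Jensen gaps of the $C_i^k$ are nonnegative, so a stencil with gap at most $\eta_\ell^2$ for their sum has gap at most $\eta_\ell^2$ for every $w\cdot C_i$. Restricting the maximum in $f_i$ to $V_i^\ell$ therefore loses at most $\eta_\ell^2$. Rounding contributes $O(\varepsilon)=O(\eta_\ell^2)$. Hence $|f_i-f_i^\ell|\lesssim\eta_\ell^2$, $|g_i^\ell|\lesssim\eta_\ell^2$ and $|F-F^L|\lesssim\varepsilon$.

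Let $\Pi$ be the set of all stencils in $Y$ with $\sum_j\theta_j\|y_j-y\|^2\leqslant\delta^2$. It does not depend on the samples. Because of the term $\|y\|^2$ in $\Phi$, it contains every stencil used in (7). We claim that

$$|J_\pi g_i^\ell|\lesssim\beta_\ell\quad\text{for all }\pi\in\Pi. \tag{11}$$

For $q\geqslant2$, this has just been shown. For $q=1$, let $\bar f_i^\ell$ be the unrounded version of $f_i^\ell$. A concave function on $X_i$ has a maximizer over $V_i^\ell$ within $\eta_\ell$ of a maximizer over $X_i$. The gradient of $\lambda x-w\cdot C_i(x)$ with respect to $y$ is $c$-Lipschitz in $x$. Thus $\|\nabla f_i-\nabla\bar f_i^\ell\|\lesssim\eta_\ell$ almost everywhere, and $f_i-\bar f_i^\ell$ is $c\eta_\ell$-Lipschitz. Since $g_i^0$ is itself $c$-Lipschitz, we get $|J_\pi g_i^\ell|\lesssim\eta_\ell\delta+\varepsilon\lesssim\eta_\ell\delta$ at every level. Together with the bound $\eta_\ell^2$, this proves (11).

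Next we bound the sampling error. For each level with $n_\ell<N$, apply Lemma 1 to the functions $i\mapsto J_\pi g_i^\ell$, $\pi\in\Pi$, with $\rho=\varepsilon^2$. These depend in a $c$-Lipschitz way on at most $(s+1)^2$ bounded parameters, so we may take $m\leqslant\varepsilon^{-c}$. For large $c_1$, inequality (1) holds at all these levels and for all $\pi\in\Pi$, with probability at least $1-\gamma$.

For a stencil used in (7), every term of $\Phi$ has a nonnegative gap. Hence

$$E_\ell|J_\pi g_i^\ell|\leqslant E_\ell[J_\pi f_i^\ell+J_\pi f_i^{\ell-1}]\leqslant(L+1)\delta^2.$$

The left side is also $O(\eta_\ell^2)$. By (11), it follows that

$$E_\ell(J_\pi g_i^\ell)^2\lesssim(L+1)\beta_\ell\delta_\ell^2.$$

By (1) and (5), the sampling error at level $\ell$ is at most a constant times

$$\sqrt{\frac{t(L+1)\beta_\ell\delta_\ell^2}{n_\ell}}+\frac{\beta_\ell t}{n_\ell}+\varepsilon^2\lesssim\frac\varepsilon{L+1}.$$

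Levels with $n_\ell\geqslant N$ have no sampling error. Summing gives $|J_\pi\tilde F-J_\pi F^L|\lesssim\varepsilon$. Since $F^L(y)=\sum_j\theta_jF^L(y_j)-J_\pi F^L$, equation (7) yields $|\hat F-F|\lesssim\varepsilon$ on $Y$.

Finally we count the transmitted numbers. Put $\Lambda=t(L+1)^3$. Level $\ell$ contributes $O(\min\{N,n_\ell\}\eta_\ell^{-q})$ numbers, and there are three cases.

- If $\delta<1$, then $q\leqslant3$ and $\beta_\ell\delta_\ell^2\eta_\ell^{-q}\leqslant\delta^{4-q}$. The count is $O(\Lambda\varepsilon^{-2}\delta^{4-q})$, and $\varepsilon^{-2}\delta^{4-q}=\delta^{-s}=H_K$.
- If $\delta=1$ and $q\leqslant3$, then $n_\ell\lesssim\Lambda\eta_\ell^4\varepsilon^{-2}$. Since $\min\{N,n_\ell\}\leqslant N^{1-q/4}n_\ell^{q/4}$, the count is $O(\Lambda N^{1-q/4}\varepsilon^{-q/2})=O(\Lambda H_K)$.
- If $q\geqslant4$, the count is $O(\Lambda\varepsilon^{-2}\eta_L^{4-q})=O(\Lambda\varepsilon^{-q/2})=O(\Lambda H_K)$.

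The second sweep carries $O(\delta^{-s})=O(H_K)$ numbers. There are $L+1$ levels, and each number takes $O(\log(N/\varepsilon))$ bits. ∎

Randomness can be removed by the merge-and-reduce technique, which is also used in [13].

**Corollary 1.** Under Assumptions 1 and 2, a deterministic algorithm solves the all-demand task, without failure, in predefined time $\tilde O(D+H_K(N,\varepsilon)/B)$.

*Proof.* Let $\mathcal F_j$ be the class of functions $F$ arising from $2^j\leqslant N$ agents. Run Algorithm 1 with $\gamma=1/3$ and uniform error $\varepsilon'=\varepsilon/(4+4\log_2N)$. Its output depends only on the two broadcast strings, and some run succeeds on each input. Thus $\mathcal F_j$ is covered by $2^b$ uniform balls of radius $\varepsilon'$, where $b=\tilde O(H_K)$. Choose a member of $\mathcal F_j$ from each ball that meets it, and call these members codewords of rank $j$.

Each agent starts with a codeword of rank $0$ within $2\varepsilon'$ of $f_i$. In phase $j$, each vertex of the tree pairs the rank-$j$ codewords that it holds or receives, and forwards the unpaired one, if any, toward the root. The mean of a pair lies in $\mathcal F_{j+1}$ and is replaced by a codeword within $2\varepsilon'$. The schedule depends only on the tree, so a pipelined phase takes $O(D+b/B)$ rounds.

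In the end the root holds at most one codeword of each rank, and it broadcasts them. Their sum with weights $2^j/N$ is within $2\varepsilon'(1+\log_2N)=\varepsilon/2$ of $F$. ∎

For a fixed demand, the key fact is that $\mathcal T$ can be covered as if it had dimension $\kappa$. This holds even when the clearing price is very poorly determined.

**Lemma 4.** Let $\kappa\geqslant2$, $\tau\in[0,1]$, and $\delta\leqslant1$ be a power of $1/4$. For any probability measure $\hat\mu$ on $[-1,1]^K$, there is $\mathcal S\subset\mathcal T$ with $|\mathcal S|\lesssim\delta^{-\kappa}\log(2/\delta)$ such that each $\alpha\in\mathcal T$ has a partner $\alpha'\in\mathcal S$ satisfying

$$\|y-y'\|\lesssim\sqrt\delta,\qquad\hat\mu(r_{\alpha,\alpha'}^2)\lesssim\delta^3. \tag{12}$$

*Proof.* Define

$$Q_-(w)=\min\{\lambda\in[-1,1]:\hat\mu(w\cdot v\leqslant\lambda)\geqslant\tau-\delta\},$$
$$Q_+(w)=\max\{\lambda\in[-1,1]:\hat\mu(w\cdot v<\lambda)\leqslant\tau+\delta\}.$$

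Both functions are $c$-Lipschitz, because every $w\mapsto w\cdot v$ is. Points of $\mathcal T$ satisfy $Q_-(w)\leqslant\lambda\leqslant Q_+(w)$, and

$$\hat\mu(Q_-(w)<w\cdot v<Q_+(w))\leqslant2\delta. \tag{13}$$

Consider only those closed dyadic cubes $S\subset\mathbb R^{\kappa+1}$ that contain the location $y$ of some member of $\mathcal T$. Say that $v$ *crosses* $S$ if $A_v$ vanishes somewhere on $S$, and let $m(S)$ be the $\hat\mu$-mass of such $v$. Cubes with the same side $a$ and the same $w$-projection form a *column*. Fix $w_0\in W$ in that projection. Call $S$ *inner* if every $v\in[-1,1]^K$ crossing it satisfies $Q_-(w_0)<w_0\cdot v<Q_+(w_0)$, and *outer* otherwise.

If $v$ crosses $S$, then $w_0\cdot v$ is within $ca$ of the $\lambda$-interval of $S$. That interval is also within $ca$ of $[Q_-(w_0),Q_+(w_0)]$. Hence an outer cube lies within $ca$ of the graph of $Q_-$ or $Q_+$, and each column has $O(1)$ outer cubes. Also, each $v$ crosses $O(1)$ cubes of a column. By (13), each inner cube has $m(S)\leqslant2\delta$, and these masses sum to $O(\delta)$ in each column.

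Start with the cubes of side $\sqrt\delta$, of which there are $O(\delta^{-(\kappa+1)/2})=O(\delta^{-\kappa})$. Repeatedly subdivide every cube of side $a>\delta$ that is outer or has $a^2m(S)>2\delta^3$. Since $\kappa\geqslant2$, the number subdivided at side $a$ is at most

$$c\,a^{-\kappa}(1+a^2/\delta^2)\lesssim\delta^{-\kappa}.$$

There are thus $O(\delta^{-\kappa}\log(2/\delta))$ final cubes. Each final inner cube has $a^2m(S)\leqslant2\delta^3$, which is automatic when $a=\delta$. Put one member of $\mathcal T$ from each of them in $\mathcal S$. For two marked points in such a cube, $r_{\alpha,\alpha'}(v)$ is $O(a)$ and vanishes unless $v$ crosses the cube. This gives (12).

Every remaining $\alpha\in\mathcal T$ lies in an outer cube of side $\delta$, so $|\lambda-Q_\pm(w)|\lesssim\delta$ for one of the signs. Let $u_\alpha=\hat\mu(\chi_\alpha\nabla_wA_v)$, a bounded vector in $\mathbb R^\kappa$. Group these points by the sign and by the grid cube of side $\delta$ containing $w+u_\alpha$. Add one point from each of the $O(\delta^{-\kappa})$ groups to $\mathcal S$.

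For $\alpha,\alpha'$ in one group, put $\Delta=\|w-w'\|$. Then $|\lambda-\lambda'|\lesssim\Delta+\delta$ and $|\hat\mu\chi_\alpha-\hat\mu\chi_{\alpha'}|\leqslant2\delta$. Therefore

$$\begin{aligned}0\leqslant\hat\mu r_{\alpha,\alpha'}+\hat\mu r_{\alpha',\alpha}&=(u_\alpha-u_{\alpha'})\cdot(w-w')+(\hat\mu\chi_\alpha-\hat\mu\chi_{\alpha'})(\lambda-\lambda')\\&\leqslant-\Delta^2+c\delta\Delta+c\delta^2.\end{aligned}$$

It follows that $\Delta\lesssim\delta$, then that $\|y-y'\|\lesssim\delta$ and $\hat\mu r_{\alpha,\alpha'}\lesssim\delta^2$. Now (10) gives (12). ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, with $q=1$ and $K\geqslant3$. The cheaper of Algorithms 1 and 2 solves the fixed-demand task with two sweeps, in predefined time $O(D)+\tilde O(H_{K-1}(N,\varepsilon)/B)$. Here

$$H_{K-1}(N,\varepsilon)=\min\{N^{3/4}\varepsilon^{-1/2},\ \varepsilon^{-2(K-1)/(K+2)}\}.$$

*Proof.* Theorem 1 gives the first term of the minimum. The sweeps of Algorithm 2 have length $\tilde O(\delta^{-\kappa})$, which gives the second. It remains to bound the error of Algorithm 2.

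The support of $\mu$ has at most $(3/\varepsilon)^K$ points. The corresponding hyperplanes $A_v=0$ in $\mathbb R^K$ determine at most $\varepsilon^{-c}$ sign patterns. Apply Lemma 1 to the functions $\chi_\alpha$ with $\vartheta\in\{0,1\}$, and take convex combinations. With probability at least $1-\gamma/2$,

$$|\hat\mu\chi_\alpha-\mu\chi_\alpha|\leqslant\sqrt{2t/n}+6t/n\leqslant\delta\quad\text{for all }\alpha.$$

For each $w$, a $\tau$-quantile $\lambda\in[-1,1]$ of $w\cdot v$ under $\mu$ admits a mark with $\mu\chi_\alpha=\tau$. Hence $\mathcal T$ contains a maximizer in (9) for every $w$.

Next consider all functions $r_{\alpha,\alpha'}$ with $\|y-y'\|\leqslant c\sqrt\delta$, where $c$ is the constant in (12). By (10), they are bounded by $O(\sqrt\delta)$. Once the sign pattern at $y'$ is fixed, they are $c$-Lipschitz in $(y,\vartheta')$. They therefore have an $\varepsilon$-net of size at most $\varepsilon^{-c}$ on the support of $\mu$. By Lemmas 1 and 4, with probability at least $1-\gamma/2$, every $\alpha\in\mathcal T$ and its partner satisfy

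$$|\hat\mu r_{\alpha,\alpha'}-\mu r_{\alpha,\alpha'}|\lesssim\delta^{(\kappa+3)/2}+\delta^{\kappa+1/2}+\varepsilon\lesssim\varepsilon,$$

where we used $\kappa\geqslant2$. Since $G(y)=\mu(\chi_{\alpha'}A_v(y))+\mu r_{\alpha,\alpha'}$, we have $|\hat G(\alpha)-G(y)|\lesssim\varepsilon$ on $\mathcal T$. By (9), $|\hat h-h_d|\lesssim\varepsilon$ on $W$. ∎

A point chosen from the front must still be turned into an allocation. A parallel version of the cutting-plane method [19] does this in a bounded number of sweeps.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let all agents know $d\in\mathcal D$ and $z\in P(d)$. Suppose that the coordinates of $Nd$ and of all box corners are multiples of a known $2^{-b}\leqslant\varepsilon$. Then the agents can deterministically find an exactly feasible $x$ with $C(x)\leqslant z+\varepsilon\mathbf1$ in

$$O\big(D+(b+\varepsilon^{-1/2}\log(N/\varepsilon))/B\big)\ \text{rounds}.$$

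*Proof.* We may assume that $\varepsilon$ is small and, by truncation, that $z\in[-1,1]^K$. To query $y\in Y$, each agent takes a maximizer $x_i(y)$ in $f_i(y)$. Summation gives an affine function $\tilde\Gamma_y$ that is within $\varepsilon$, on $Y$, of

$$\Gamma_y(w',\lambda')=\lambda'\cdot(\bar x(y)-d)+w'\cdot(z-C(x(y))).$$

Lemma 3 gives $\Gamma_y(y)\geqslant0$. Let $Z$ be the subset of $Y$ on which $\tilde\Gamma_y\leqslant-2\varepsilon$ for all queried $y$. It is convex and contains no queried point.

While $\operatorname{vol}Z\geqslant c_2\varepsilon^s$, use John's theorem to choose affine coordinates in which $Z$ lies between concentric balls of radii $1$ and $s$. In one sweep, query the $O(\varepsilon^{-1/2})$ points of $Z$ on a grid of mesh $\varepsilon^{1/(2s)}$. The new $Z$ contains no grid point, so its inradius is $O(\varepsilon^{1/(2s)})$. The volume of a convex body is at most its inradius times its surface area, and the latter is bounded here. Each sweep thus multiplies the volume by $O(\varepsilon^{1/(2s)})$, and the loop ends after $O(1)$ sweeps.

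At that time, $\max_y\tilde\Gamma_y>-3\varepsilon$ throughout $Y$. Otherwise $Z$ would contain a copy of $Y$ scaled by $c\varepsilon$, which is impossible for small $c_2$. By the minimax theorem, some convex combination of the $\tilde\Gamma_y$ is at least $-3\varepsilon$ on $Y$. Let $x$ be the same combination of the $x(y)$. Convexity gives

$$C^k(x)+\|\bar x-d\|_1\leqslant z_k+4\varepsilon\quad\text{for every }k.$$

Rounding each $x_i$ to multiples of $2^{-b}$ adds at most $2q\varepsilon$ to the left side. Finally, perform the repair from Lemma 3 by summing the imbalance and spare capacities up the tree and passing shares of the correction down. This takes $O(b+\log N)$ bits per link. ∎

Let $U$ be any nondecreasing preference on the network costs that is $1$-Lipschitz in the maximum norm. It need not be convex. Every weighted $L_p$ index $[\sum_k\omega_k(z_k-z_k^0)_+^p]^{1/p}$ with $\omega\in W$ and $p\geqslant1$ qualifies. Minimizing $U$ locally over the common $\hat P(d)$ to accuracy $\varepsilon$, and then applying Proposition 1, gives an allocation within $3\varepsilon$ of the global optimum of $U$.

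### 3.3 Optimality of the predefined time

We hide independent bits in many agents so that averaging does not erase them. Nearly orthogonal ridge functions were used for entropy lower bounds in [20]. Here the ridges have $q$-dimensional profiles.

Fix a nonzero smooth $\phi\geqslant0$ on $\mathbb R^q$, supported in $\|u\|_1\leqslant1/20$, whose value, gradient and Hessian have norm at most $1/2$. Let $m,M$ be positive integers, and let $\mathcal A\subset\{0,\dots,M-1\}^m$ have $n$ elements. For a binary word $\sigma$ indexed by $\mathcal A\times(\mathbb Z/M\mathbb Z)^q$, define

$$\varphi_a(u)=M^{-2}\sum_{j\in\mathbb Z^q}\sigma_{a,\,j\bmod M}\,\phi(Mu-j),\qquad R_\sigma(u,\zeta)=\frac1n\sum_{a\in\mathcal A}\varphi_a\Big(u+\frac{a\cdot\zeta}Me_1\Big),$$

where $e_1$ is the first unit vector and $(u,\zeta)\in[0,1]^{q+m}$.

**Lemma 5.** If $m\leqslant K$ and $\sigma,\sigma'$ differ in at least $nM^q/8$ places, then $\sup|R_\sigma-R_{\sigma'}|\geqslant cM^{-2}n^{-1/2}$.

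*Proof.* The Fourier coefficient of $R_\sigma-R_{\sigma'}$ in $u$, at $\xi\in\{M,\dots,2M-1\}^q$, is

$$\frac{\hat\phi(\xi/M)}{nM^{q+2}}\sum_aS_a(\xi)e^{2\pi\mathrm i\xi_1a\cdot\zeta/M},\qquad S_a(\xi)=\sum_{j\bmod M}(\sigma_{a,j}-\sigma'_{a,j})e^{-2\pi\mathrm i\xi\cdot j/M}.$$

On the support of $\phi$, we have $|2\pi\xi\cdot u/M|<\pi/3$, so $|\hat\phi(\xi/M)|\geqslant\frac12\int\phi$. The exponentials in $\zeta$ are orthogonal on $[0,M/\xi_1]^m$, a subset of $[0,1]^m$ of volume at least $2^{-m}$. As $\xi$ runs through a complete residue system, the discrete Parseval identity gives $\sum_{a,\xi}|S_a(\xi)|^2\geqslant nM^{2q}/8$. By Bessel's inequality,

$$\|R_\sigma-R_{\sigma'}\|_{L^2}^2\geqslant c\,n^{-2}M^{-2q-4}\cdot nM^{2q}=c\,n^{-1}M^{-4}.\qquad∎$$

**Theorem 3.** There are $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\leqslant\varepsilon_0$ on every graph satisfying Assumption 2 with $N\geqslant3$. Every algorithm solving the all-demand task under Assumption 1, randomized or not, has predefined time

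$$T\geqslant\max\Big\{\frac D2,\ \frac{c\,H_K(N,\varepsilon)}{\nu B}\Big\}.$$

For $q=1$ and $K\geqslant3$, the fixed-demand task obeys the same bound with $H_{K-1}$. Both statements hold even if all costs are smooth and strongly convex, with constants depending only on $K,q$.

*Proof.* Of two agents at distance $D$, one is at distance at least $D/2$ from at least half of all agents. Start with $X_i=[-1,1]^q$ and all costs equal to $\|x\|^2/(2q)$. Adding $1/2$ to the costs of those distant agents shifts every front by at least $1/4$. The chosen agent cannot detect this in fewer than $D/2$ rounds, so $T\geqslant D/2$.

For the second bound, let $m=K-1$ in the all-demand task and $m=K-2$ in the fixed-demand task. Put

$$n=\begin{cases}\max\{1,\lfloor c_4\min\{N,\varepsilon^{-2m/(m+4)}\}\rfloor\},&q\leqslant3,\\1,&q\geqslant4,\end{cases}\qquad M=\lfloor c_3(\varepsilon\sqrt n)^{-1/2}\rfloor,$$

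where $c_3$ is small and $c_4=\min\{1/3,(c_3/2)^m\}$. For small $\varepsilon$, we have $M\geqslant(c_3/2)\varepsilon^{-2/(m+4)}\geqslant8$. Hence $n\leqslant M^m$, $n\leqslant N/3$ and $nM^q\geqslant cH_{m+1}(N,\varepsilon)$. Fix a set $\mathcal A$ of size $n$. The Varshamov–Gilbert bound [21] provides at least $2^{nM^q/8}$ words at pairwise Hamming distance at least $nM^q/8$.

For each word, put $\psi_a(u)=\|u\|^2/2+\varphi_a(u)$. Its conjugate $\psi_a^*$ is smooth, with Hessian between $\frac23I$ and $2I$. We build the instances on the box $[-K-1,K+1]^q$. Rescaling decisions and costs by constants then enforces Assumption 1 and changes the accuracy by a constant factor.

Choose an observer of degree $\nu$. Give each type $a\in\mathcal A$ to $\lfloor(N-1)/(2n)\rfloor$ disjoint pairs of other agents. The typed agents make up at least a third of the network. All remaining agents, including the observer, have all costs equal to $\|x\|^2/2$.

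*All demands.* An agent of type $a$ has

$$C_i^k(x)=\psi_a^*(x)-\frac{Ka_k}M\,e_1\cdot x\quad(k\leqslant m),\qquad C_i^K(x)=\psi_a^*(x). \tag{14}$$

Take $\lambda=u$ and $w_k=\zeta_k/K$ for $k\leqslant m$, and put $u_a=u+(a\cdot\zeta/M)e_1$. The point $\nabla\psi_a(u_a)$ lies in the box, so $f_i(w,\lambda)=\psi_a(u_a)$. By the second identity in (3), which holds at any scale, a correct output determines $F$ within $c\varepsilon$. The quadratic parts do not depend on $\sigma$. Thus the output determines $R_\sigma$ within $c\varepsilon$.

*Fixed demand.* Let $d=0$. One agent of each pair has the costs (14) and $C_i^{K-1}(x)=\psi_a^*(x)-Kx$. The other has the reflected costs $C_i(-x)$. Take $w_k=\zeta_k/K$ for $k\leqslant m$, and $w_{K-1}=u/K$. The individual minimizers of $w\cdot C_i$ sum to zero, so they form a feasible allocation. Each agent of type $a$ contributes $-\psi_a(u_a)/N$ to $h_0(w)$. Again a correct output determines $R_\sigma$ within $c\varepsilon$.

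By Lemma 5, distinct words give functions at distance at least $c\,c_3^{-2}\varepsilon$. For small $c_3$, no output is therefore correct for two words. By averaging, we can fix all random choices so that the algorithm succeeds on at least two thirds of the words. The observer's own data are fixed, and it receives $\nu BT$ bits. Hence

$$2^{\nu BT}\geqslant\tfrac23\,2^{nM^q/8},$$

which gives $\nu BT\geqslant cH_{m+1}(N,\varepsilon)$. ∎

**Remark 1.** The gain in Theorem 2 requires the second sweep. Let $q=1$, $N\geqslant6$ and $\varepsilon$ be small. Suppose that the fixed-demand task is solved from the seed and the totals of one sweep of length $b$. Give $N'=\lfloor N/2\rfloor$ agents a normalized all-demand instance from the proof above, with function $F'$. Give the others the cost $\lambda_0x$ on $[-1,1]$ in every objective. Then $h_0(w)=-(N'/N)F'(w,\lambda_0)$.

The subtotal of the first group suffices to simulate the sweep for every $\lambda_0\in[-1,1]$. Taking medians of $O(\log(1/\varepsilon))$ independent runs on an $\varepsilon$-grid of $\lambda_0$ recovers $F'$ within $c\varepsilon$, with probability at least $2/3$. The same counting argument gives $b\geqslant cH_K(N,\varepsilon)/\log(1/\varepsilon)$.

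## 4 Example

The microgrid model of [2] has $K=3$ objectives and one resource, active power. Adding reactive power gives $q=2$. Allow general costs satisfying Assumption 1, and consider a ring with $N\geqslant\varepsilon^{-2}$ agents.

The table lists the optimal exponent of $1/\varepsilon$ in the number of bits per link, as given by Theorems 1–3. The exponent of general polyhedral approximation is in parentheses.

| Task | $K=3$ | $K=10$ | Limit of the exponent as $K\to\infty$ |
|---|---|---|---|
| $q=1$, fixed demand | $4/5$ $(1)$ | $3/2$ $(9/2)$ | $2$ $(\infty)$ |
| $q=1$, all demands | $1$ $(3/2)$ | $20/13$ $(5)$ | $2$ $(\infty)$ |
| $q=2$, all demands | $4/3$ $(2)$ | $22/13$ $(11/2)$ | $2$ $(\infty)$ |
| $q=4$, all demands | $2$ $(3)$ | $2$ $(13/2)$ | $2$ $(\infty)$ |
| $q=6$, all demands | $3$ $(4)$ | $3$ $(15/2)$ | $3$ $(\infty)$ |

The second row is the sketching exponent of [13]. To our knowledge, the other rows are new.

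## 5 Conclusion

For bounded convex Lipschitz costs on boxes and networks of bounded minimum degree, the earliest deadline for learning the $\varepsilon$-fronts of all demands is $D+H_K(N,\varepsilon)/B$, up to logarithmic factors. With one resource and at least three objectives, fixing the demand is worth exactly one objective in this formula. Two randomized sweeps attain both bounds.

The constants may grow quickly with $K$ and $q$, and local computation is not charged. In particular, the codebooks of Corollary 1 are exponentially large. We have not determined the logarithmic factors, the best time on graphs of large minimum degree, or the fixed-demand complexity for $K=2$ or $q\geqslant2$. For several resources, Lemma 4 does not carry over directly, because it relies on the Lipschitz dependence of scalar quantiles on the weights.
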